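\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\begin{document}

\title{Well-Determined Order Reduction\\ of Optimal Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper gives a sharp bound on the boundary data that can survive an order
reduction. A factorization in Borovikov's category of Lagrangian systems is
well-determined if it turns a fixed end into $\nu$ conditions on a factor
system of order $\nu$. Suppose that the original system is variational, or
that its short two-point problems are well posed, or that the short reduced
problems are non-degenerate. Then the $k$-jet of the reduced boundary
condition has rank at most $\binom{\nu+k}{k+1}$ as a function of the end
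point. In particular, affine conditions that retain all $n$ coordinates of the
end point require $\nu(\nu+1)/2\ge n$. The bound is attained for all $\nu$ and
$k$. For every $n\ge3$ we also construct a variational system of order $n$,
with a cost strictly convex and of linear growth in the control, that has a
well-determined factor of order two but no aggregation of its state. Order one
is impossible.
\end{abstract}

\section{Introduction}

A reduced optimal control problem is most useful when it can be solved before
the original one. The classical way to obtain such a problem is aggregation,
in which a few functions of the state obey equations of their own. See
\cite{aoki} for linear control systems and \cite{kt} for equations of second
order. The boundary values of these functions are known as soon as the
original problem is posed. Another well developed way is reduction by a
symmetry group \cite{vs,ech,oh,ib}.

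In \cite{bor} Borovikov proposed a much wider notion. Optimal control systems,
called Lagrangian systems, form a category whose morphisms $y=y(q,u)$,
$v=v(q,u)$ send extremals to extremals. An order reduction is a factorization
in this category. Since a morphism may mix states and controls, a fixed end
$q$ turns into a manifold $B_q$ in the phase space of the factor system.

Section 8 of \cite{bor} sorts the resulting boundary problems, by the
dimension of these manifolds, into over-, well- and under-determined ones. It
shows by an example that the last kind gives no immediate benefit, and it
associates the first two with classical hierarchical control. It does not
decide how far the useful factorizations go beyond aggregation.

They do go beyond it. The mapping
$$
y^1=q^1,\quad y^2=q^2+q^3u^1,\qquad v^1=u^1,\quad v^2=u^2+u^3u^1
$$
sends free motions in space to free motions in the plane. A fixed end becomes
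the two conditions $y^1=q^1$, $y^2=q^2+q^3v^1$. The reduced problem is always
uniquely solvable, and it involves all three coordinates of each end.

Here we will find the exact extent of this effect. Let $n$ and $\nu$ be the
orders of the system and of a well-determined factor, and let $n_k$ be the
rank with respect to $q$ of the $k$-jet of $B_q$. Aggregations are exactly the
factorizations with $n_1=\nu$. Assume that the system is variational
($\dot q=u$), or that its short two-point problems are well posed, or that the
short factor problems are non-degenerate. Our main result (Proposition
\ref{main}) is that
$$
n_k\le\binom{\nu+k}{k+1}\qquad\mbox{for all } k .
$$
If the reduced conditions are transversality conditions, that is, if the $B_q$
are Lagrangian, then $n_1\le\nu+\lfloor\nu^2/4\rfloor$. Both bounds are sharp,
and both fail if all three assumptions are dropped. Under these assumptions,
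therefore, some system of order $n$ can be reduced to order $\nu\le n$ with
polynomial boundary conditions of degree at most $k$, and with no loss of
boundary data, if and only if $n\le\binom{\nu+k}{k+1}$.

We will also show that the wider notion reduces systems which aggregation
cannot. For every $n\ge3$ there is a variational system that has no
aggregation of lower order but has a well-determined factorization onto the
planar harmonic oscillator (Proposition \ref{hopf}). Its cost is strictly
convex and of linear growth in the control. By the main bound, order two is
the least possible.

The closest earlier results that we know are in linear algebra. Extending a
theorem of Gerstenhaber, Quinlan \cite{qu} and de Seguins Pazzis
\cite{sp1,sp2} proved that an affine space of non-singular $\nu\times\nu$
matrices has dimension at most $\binom\nu2$. For symmetric analogues see
\cite{sp3,ru}. After the first step of our proof, such results suffice for
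$k=1$ and variational systems. Systems with fewer controls than states lead to
curved families of matrices, and $k>1$ leads to spaces of polynomial mappings.
Lemma \ref{thin} extends the real case of the bound in both directions. Its
topological tool is the Borsuk--Ulam theorem of Conner and Floyd \cite{cf}.
The examples of Section 7 come from the Hopf fibration, whose affine form is
studied in \cite{ot}.

\section{Factorizations and Boundary Manifolds}

A Lagrangian system $LS$ of order $n$ is a problem
\begin{equation}
\int_0^T L(q,u)\,dt\to extr,\qquad \dot q=f(q,u),
\end{equation}
where $q$ lies in an open set $M\subset\R^n$ and $u\in\R^m$ is unconstrained.
All mappings are smooth. Let ${\cal H}=p\cdot f-L$, and let $Z\subset T^*M$ be
the set of points $(p,q)$ at which the equation ${\cal H}_u=0$ has a solution.
We assume that $f_u$ has rank $m$, that $Z$ is open, and that the solution
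$\hat u(p,q)$ is unique and smooth. The definition in \cite{bor} has $Z=T^*M$.
So do all our examples except those of Section 7.

The function ${\cal H}(p,q,\hat u)$ defines a Hamiltonian field $X$ on $Z$,
whose trajectories give the extremals. We write $G^t$ for its local flow,
$\pi:Z\to M$ for the projection, and $Z_q=\pi^{-1}(q)$.

Let $LS'$ be a second system, of order $\nu\ge1$, with state $y$, control $v$,
adjoint variable $x$ and running cost $Q$. Denote its phase space, field and
flow by $Z'$, $X'$ and $\Gamma^t$. We take as our definition the Hamiltonian
description of factorizations in \cite[Proposition 4]{bor}.

\begin{definition}
A factorization of order $\nu$ is a surjective submersion $\phi:Z\to Z'$ that
maps $X$ to $X'$ and is observable, that is, $y\circ\phi$ and $X(y\circ\phi)$
depend on $p$ only through $\hat u$.
\end{definition}

None of our bounds uses observability. We call $LS$ {\it variational} if $m=n$
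and $f=u$. In this case $p=L_u$ identifies $Z$ with $M\times\R^n$, and
observability is automatic.

The {\it boundary manifold} of a point $q$ is $B_q=\phi(Z_q)$. The image of an
extremal with ends $q_0,q_1$ solves the {\it factor problem}
\begin{equation}\label{bvp}
\dot\zeta=X'(\zeta),\qquad \zeta(0)\in B_{q_0},\qquad \zeta(T)\in B_{q_1}.
\end{equation}
For $z\in Z_q$ put $\Lambda_z=d\phi(T_zZ_q)$.

\begin{definition}
A factorization is well-determined if $\dim\Lambda_z=\nu$ for all $z$. It is
over-determined at $z$ if $\dim\Lambda_z<\nu$.
\end{definition}

For a well-determined factorization the mapping $(\phi,\pi):Z\to Z'\times M$
has constant rank $n+\nu$. Hence it is a submersion of a small neighborhood of
$z$ onto a submanifold. Choose coordinates $(\xi,\eta)\in\R^\nu\times\R^\nu$
near $\phi(z)$ such that $d\xi$ is injective on $\Lambda_z$. Then the
submanifold has the equation
\begin{equation}\label{bc}
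\eta=b(\xi,q).
\end{equation}
This is the local form of the reduced boundary condition. The plane
$\Lambda_z$ is the graph of the matrix $b_\xi$, which we call its {\it slope}.
The matrix $b_q$ has rank $\nu$, because $\phi$ is a submersion.

Remark. By the constant rank theorem, the germ of the submanifold (\ref{bc})
does not change when $z$ moves along a path on which $\phi$ and $\pi$ are
constant. In particular $\Lambda_z$ does not change.

\section{Solvability of the Factor Problem}

We will assume that at least one of the following conditions holds.

\begin{enumerate}
\item[(H1)] The system $LS$ is variational.

\item[(H2)] The short two-point problems of $LS$ are well posed: $X$ is
complete, and $e_T=(\pi,\pi\circ G^T):Z\to M\times M$ is a diffeomorphism for
all small $T>0$.

\item[(H3)] The short factor problems are non-degenerate: for every point of
$Z$ there are a neighborhood $O$ and $T_0>0$ such that
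$d\Gamma^T\Lambda_{z_0}\cap\Lambda_{z_1}=0$ whenever $z_0,z_1\in O$,
$0<T<T_0$ and $\Gamma^T\phi(z_0)=\phi(z_1)$.
\end{enumerate}

The first two conditions concern only the original system. For instance, (H2)
holds for every controllable linear system with a positive definite quadratic
cost. The next statement shows that under (H2) the count of dimensions
proposed in \cite{bor} does select good boundary problems.

\begin{proposition}\label{solv}
Let $\phi$ be a factorization.
\begin{enumerate}
\item Under (H1) or (H2), the set where $\phi$ is over-determined is nowhere
dense.
\item If $\phi$ is well-determined, then (H2) implies (H3).
\item If $\phi$ is well-determined and has connected fibers, and (H2) holds,
then (\ref{bvp}) has exactly one solution for all $q_0,q_1$ and all small
$T>0$.
\end{enumerate}
\end{proposition}

Proof. Under (H1) we have $\partial q(T)/\partial u(0)=TI+O(T^2)$. So under
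either condition $e_T$ is a local diffeomorphism at a given point $z$ for small
$T>0$. The two partial differentials of the submersion
$\psi=\phi\circ e_T^{-1}$ have the images $d\Gamma^{-T}\Lambda_{G^Tz}$ and
$\Lambda_z$. Hence
\begin{equation}\label{span}
\Lambda_z+d\Gamma^{-T}\Lambda_{G^Tz}=T_{\phi(z)}Z'.
\end{equation}
Therefore the closed set where $\dim\Lambda_z<\nu$ has no interior points.

Now let $\phi$ be well-determined and assume (H2). The sum (\ref{span}) is
direct. So the tangent space of a fiber $E\subset M\times M$ of $\psi$ is the
product of the kernels of the two partial differentials. Both projections
$E\to M$ have constant rank $n-\nu$, and $\dim E=2(n-\nu)$. Thus $E$ is
locally a product of two submanifolds. Since $E$ is closed, every point of
$M\times M$ has a product neighborhood that meets $E$ in a product set,
possibly empty.

Let $(\alpha(t),\beta(t))$, $0\le t\le1$, be a path in $E$. We claim that
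$(\alpha(t),\beta(t'))\in E$ for all $t,t'$. The argument is the usual one for
local products. Divide the unit square into equal cells so small that each is
mapped into one of the neighborhoods just described. A diagonal cell is mapped
into $E$ because its diagonal is. Any other cell shares a horizontal side and a
vertical side with cells nearer to the diagonal. The claim follows by
induction.

Suppose that $z_0$ and $G^{-T}z_1$ are joined by a path in a fiber of $\phi$.
Apply the claim to the image of this path under $e_T$, and put
$z=e_T^{-1}(\pi z_0,\pi z_1)$. Two sides of the square give paths from $z_0$ to
$z$ and from $G^Tz$ to $z_1$, on each of which $\phi$ and $\pi$ are constant.
By the Remark,
$$
\phi(z_0)=\phi(z),\qquad \Lambda_{z_0}=\Lambda_z,\qquad
\Lambda_{z_1}=\Lambda_{G^Tz}.
$$
Nearby points of a fiber of a submersion can be joined in that fiber, so
(\ref{span}) gives (H3). If the fibers are connected, the first equality shows
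that $\phi(e_T^{-1}(q_0,q_1))$ is the only initial value that solves
(\ref{bvp}). This proves the Proposition.

\section{Boundary Data Retained by a Factor System}

In this section $\phi$ is a well-determined factorization of order $\nu$.

\begin{definition}
The boundary rank $n_k(z)$ is the rank of the mapping
$$
q\mapsto\bigl(\partial_\xi^\mu b(\xi,q)\bigr)_{|\mu|\le k}
$$
at the point $(\xi,q)$ that corresponds to $z$.
\end{definition}

A vector $\delta q$ displaces $B_q$ by the normal field
$b_q(\cdot,q)\delta q$, and $n_k$ is the dimension of the space of $k$-jets of
these fields. So it does not depend on the coordinates. We have
$\nu=n_0\le n_1\le\dots\le n$.

\begin{definition}
The factorization is an aggregation if near every point the condition
(\ref{bc}) can be written as $\rho(\zeta)=\chi(q)$, where $\zeta=(\xi,\eta)$
and $\rho,\chi$ are submersions into $\R^\nu$.
\end{definition}

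Thus in an aggregation $\nu$ functions of the state are variables of the
factor system, and the factor problem prescribes their end values.

\begin{proposition}\label{agg}
A well-determined factorization is an aggregation iff $n_1=\nu$ everywhere.
\end{proposition}

Proof. In an aggregation $b$ depends on $q$ only through $\chi$, so $n_1=\nu$.
Conversely, let $n_1=\nu$. The rows of each matrix $\partial b_q/\partial\xi^i$
are combinations of the rows of $b_q$. Hence the row space of $b_q$ is locally
independent of $\xi$. Put $\chi=b(\xi_0,\cdot)$ for a fixed $\xi_0$. Then
$b=\tilde b(\xi,\chi(q))$ with $\tilde b_\chi$ non-singular, and (\ref{bc}) can
be solved for $\chi$. This proves the Proposition.

Fix $z$. Let $a$ be the slope of $\Lambda_z$ and let $c(T)$ be the slope of
$d\Gamma^{-T}\Lambda_{G^Tz}$, so that $c(0)=a$. If all the planes $\Lambda_z$
are Lagrangian, we take the coordinates $(\xi,\eta)$ canonical. Then $a-c(T)$
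is symmetric. We will see that it is non-singular for small $T>0$, and we
denote by $\kappa=\kappa(z)$ the number of its negative eigenvalues.

We can now state the main result.

\begin{proposition}\label{main}
Let $\phi$ be a well-determined factorization of order $\nu$, and let one of
(H1), (H2), (H3) hold. Then at every point
\begin{equation}\label{bound}
n_k\le\binom{\nu+k}{k+1},\qquad k=0,1,2,\dots
\end{equation}
If in addition all the planes $\Lambda_z$ are Lagrangian, then
\begin{equation}\label{bound2}
n_1\le\nu+\kappa(\nu-\kappa)\le\nu+\lfloor\nu^2/4\rfloor .
\end{equation}
\end{proposition}

The proof rests on the following property of spaces of matrices. We use the
Frobenius inner product and norm.

\begin{definition}
A linear space $A$ of real $\nu\times\nu$ matrices is thin if for every
$\varepsilon>0$ there is a smooth mapping $F$ from the closed unit ball of $A$
to the non-singular matrices with $|F(N)-N|<\varepsilon$ for all $N$. A space
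of symmetric matrices is $\kappa$-thin if, moreover, the values of $F$ can be
taken symmetric with $\kappa$ negative eigenvalues.
\end{definition}

Proof of Proposition \ref{main}. Let $(\xi,q)$ correspond to $z$. Consider the
space of matrices
$$
A=\{\,b_{\xi q}(\xi,q)\,\delta q\ :\ b_q(\xi,q)\,\delta q=0\,\},
\qquad \dim A=n_1-\nu .
$$
In the first two steps we show that $A$ is thin, and that it is $\kappa$-thin
in the Lagrangian case. By Proposition \ref{solv} it is enough to treat (H1)
and (H3).

Step 1. Assume (H1) and write $z=(q,u)$. The relation
$\eta\circ\phi=b(\xi\circ\phi,\pi)$ holds near $z$. Differentiate it along $X$
and then fix $q$. For $u'$ near $u$ we get
\begin{equation}\label{leaf}
\gamma(\xi')=b_q(\xi',q)\,u',\qquad \xi'=\xi(\phi(q,u')),
\end{equation}
where $\gamma(\xi')$ is the value of $X'\eta-b_\xi\,X'\xi$ at the point
$(\xi',b(\xi',q))$.

Let $P$ be the connected component of $u$ in the set
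$\{u':\phi(q,u')=\phi(z)\}$. It is a closed submanifold of $\R^n$ of dimension
$n-\nu$. By the Remark of Section 2, the identity (\ref{leaf}) holds near every
point of $P$ with the same functions $b$ and $\gamma$. So $P$ lies in the
affine plane $u+\ker b_q$. This plane has the same dimension as $P$, so $P$ is
open and closed in it. Therefore $P=u+\ker b_q$.

Differentiation of (\ref{leaf}) with respect to $u'$ at a point of $P$ gives
$$
(\gamma_\xi-b_{\xi q}u')\,\frac{\partial\xi'}{\partial u'}=b_q .
$$
The right hand side has rank $\nu$, so the first factor is non-singular. Put
$C=\gamma_\xi-b_{\xi q}u$. We have shown that all matrices of $C+A$ are
non-singular. Hence we can take $F(N)=N+\delta C$ with a small $\delta>0$.

Let $q(T)=\pi G^Tz$. Near $\phi(z)$ the manifold $\Gamma^{-T}B_{q(T)}$ is the
graph of $b+T(b_qu-\gamma)+O(T^2)$. So $a-c(T)=TC+O(T^2)$ is non-singular for
small $T>0$. In the Lagrangian case the slopes $b_\xi$ are symmetric, so $A$
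consists of symmetric matrices, and $C$ is symmetric with $\kappa$ negative
eigenvalues. By continuity the same is true of every $F(N)$.

Step 2. Assume (H3). Near $q$ the set $S=\{q':b(\xi,q')=b(\xi,q)\}$ is a
manifold with tangent space $\ker b_q$. By the definition of $A$ there is a
smooth mapping $\sigma$ from a neighborhood of zero in $A$ to $S$ such that
$\sigma(0)=q$ and
$$
b_\xi(\xi,\sigma(N))=a+N+O(|N|^2).
$$
The left hand side is the slope of $\Lambda_{z_0}$ for a point $z_0$ near $z$
with $\phi(z_0)=\phi(z)$. Apply (H3) with $z_1=G^Tz$. It shows that for small
$\delta,T>0$ the matrices
$$
F(N)=\delta^{-1}\bigl(b_\xi(\xi,\sigma(\delta N))-c(T)\bigr),\qquad |N|\le1,
$$
are non-singular. Choosing first $\delta$ and then $T$, we make $F(N)-N$
uniformly small. Note that $F(0)=\delta^{-1}(a-c(T))$. So in the Lagrangian
case all the $F(N)$ are symmetric with $\kappa$ negative eigenvalues.

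Step 3. We pass to higher derivatives by the standard prolongation argument
for symbols (see \cite{eds}). Fix $q$ and let $\xi$ vary. The ranks
$n_0,\dots,n_k$ are lower semicontinuous in $\xi$ and locally constant on an
open dense set. It is enough to prove (\ref{bound}) on this set.

Let ${\cal S}$ be the space of the mappings $b_q(\cdot,q)\delta q$. Let
${\cal S}_j(\xi)$ consist of those whose derivatives of orders $0,\dots,j-1$
vanish at $\xi$. Let $K_j$ be the space of the Taylor terms of degree $j$ at
$\xi$ of the elements of ${\cal S}_j(\xi)$. Then $K_1=A$ and
$\dim K_j=n_j-n_{j-1}$.

Let $2\le j\le k$ and $e\in\R^\nu$. Since $\dim{\cal S}_j$ is locally constant,
any $s\in{\cal S}_j(\xi)$ extends to a smooth family
$s_t\in{\cal S}_j(\xi+te)$ with $s_0=s$. Differentiate the equalities
$(\partial^\mu s_t)(\xi+te)=0$ at $t=0$:
$$
\partial^\mu\dot s_0(\xi)=-\partial_e\partial^\mu s(\xi),\qquad |\mu|<j .
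$$
So $-\dot s_0\in{\cal S}_{j-1}(\xi)$, and its term of degree $j-1$ is the
derivative along $e$ of the term of degree $j$ of $s$. This means that
$\partial_eK_j\subset K_{j-1}$.

For $h\in K_j$ the Jacobian matrix $h'(e)$ is the linear mapping
$\partial_e^{\,j-1}h/(j-1)!$. It therefore lies in $K_1=A$ for every $e$. Lemma
\ref{thin} of the next section now gives $\dim K_j\le\binom{\nu+j-1}{j+1}$, and
$$
n_k\le\nu+\sum_{j=1}^k\binom{\nu+j-1}{j+1}=\binom{\nu+k}{k+1}.
$$
The second part of the same Lemma gives (\ref{bound2}). So the Proposition is
reduced to that Lemma.

In the following corollaries $\phi$ is well-determined and one of (H1), (H2),
(H3) holds.

\begin{corollary}\label{one}
If $\nu=1$, then $\phi$ is an aggregation.
\end{corollary}

Proof. By (\ref{bound}) we have $n_1=1$, and Proposition \ref{agg} applies.

\begin{corollary}\label{order}
Suppose that near some point, in some coordinates, $b(\cdot,q)$ is a
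polynomial of degree at most $k$, and that different $q$ give different
polynomials. Then $\binom{\nu+k}{k+1}\ge n$. In particular, for affine
conditions $\nu\ge(\sqrt{8n+1}-1)/2$.
\end{corollary}

Proof. The smooth injective mapping $q\mapsto b(\cdot,q)$ is an immersion at
some point, and $n_k=n$ there.

\begin{corollary}
Suppose that near every point the reduced condition has the form $x=W_y(y,q)$.
Suppose also that for every $z$ and all small $T>0$ the trajectory
$\phi(G^tz)$ is a local minimum, with free ends, of
\begin{equation}\label{bolza}
W(y(0),q_0)+\int_0^TQ(y,v)\,dt-W(y(T),q_1),\qquad (q_0,q_1)=e_T(z).
\end{equation}
Then $\phi$ is an aggregation.
\end{corollary}

Proof. The planes $\Lambda_z$ are Lagrangian, and we take $(\xi,\eta)=(y,x)$.
For small $T$ the extremals of $LS'$ that start on $B_{q_0}$ near $\phi(z)$ are
parametrized by $y(T)$. On this family the functional (\ref{bolza}) has the
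differential $x(T)-W_y(y(T),q_1)$. Its Hessian at the minimum is the slope of
$d\Gamma^T\Lambda_z$ minus the slope of $\Lambda_{G^Tz}$. Move both planes by
$d\Gamma^{-t}$, $0\le t\le T$. They remain transversal graphs, so the Hessian
has as many negative eigenvalues as $a-c(T)$. Hence $\kappa=0$, and $n_1=\nu$
by (\ref{bound2}).

\section{Dimension of Thin Spaces}

It remains to prove a statement about matrices, in which the control system
plays no part.

\begin{lemma}\label{thin}
Let $A$ be a linear space of real $\nu\times\nu$ matrices, and let $j\ge1$.
\begin{enumerate}
\item If $A$ is thin, then the homogeneous polynomial mappings
$h:\R^\nu\to\R^\nu$ of degree $j$ with $h'(e)\in A$ for all $e$ form a space
of dimension at most $\binom{\nu+j-1}{j+1}$.
\item If $A$ is $\kappa$-thin, then $\dim A\le\kappa(\nu-\kappa)$.
\end{enumerate}
\end{lemma}

We will use a special case of the theorem of Conner and Floyd
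\cite[Section 33]{cf}. It has a short proof, which we include.

\begin{lemma}\label{bu}
Let $\Sigma\subset\R^r$ be a closed manifold of dimension $d$. Let $U$ be a
smooth mapping into $\Sigma$ of the closed unit ball of a Euclidean space of
dimension greater than $d$. Then $U(N)=U(-N)$ for some unit vector $N$.
\end{lemma}

Proof. We may assume that the ball has dimension $d+1$. Suppose that there is
no such unit vector. Then there is none for the mappings
$N\mapsto\varrho(U(N)+c+PN)$ either. Here $\varrho$ is a tubular retraction
onto $\Sigma$, and the vector $c$ and the matrix $P$ are small.

For $N\ne0$ the mapping $(c,P)\mapsto(c+PN,c-PN)$ is onto. By the parametric
transversality theorem, for almost all $(c,P)$ the perturbed pair
$(U(N),U(-N))$ is transversal to the diagonal of $\Sigma\times\Sigma$ at all
interior points $N\ne0$. For almost all $(c,P)$ the perturbed differential
$dU(0)$ is onto, which gives transversality at zero too.

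The solutions of $U(N)=U(-N)$ then form a finite union of circles inside the
ball. The mapping $N\mapsto-N$ preserves the circle through zero and reverses
its orientation. So it has a second fixed point on that circle, which is
impossible.

Proof of Lemma \ref{thin}. We first show that for every $i\times\nu$ matrix
$\Pi$ of rank $i$,
\begin{equation}\label{rows}
\dim\Pi A\le(\nu-1)+(\nu-2)+\dots+(\nu-i).
\end{equation}
The right hand side is the dimension of the Stiefel manifold $\Sigma$ of
$i\times\nu$ matrices with orthonormal rows. Choose a subspace $A'\subset A$
that is mapped isomorphically onto $\Pi A$. On its unit ball take the polar
decomposition
$$
\Pi F(N)=P(N)\,U(N),
$$
with $P(N)$ positive definite and $U(N)\in\Sigma$. Both factors are smooth,
since $\Pi F(N)$ has rank $i$. If (\ref{rows}) fails, Lemma \ref{bu} gives a
unit $N\in A'$ with $U(N)=U(-N)$. For this $N$,
$$
\langle\Pi F(N),\Pi F(-N)\rangle={\rm tr}\,\bigl(P(N)P(-N)\bigr)>0 .
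$$
But as $\varepsilon\to0$ the left hand side tends to $-|\Pi N|^2$ uniformly on
the unit sphere of $A'$, and $|\Pi N|$ is bounded away from zero there. This
contradiction proves (\ref{rows}).

If $A$ is $\kappa$-thin, repeat the argument with $\Pi=I$. Now $U(N)$ is a
symmetric orthogonal matrix with $\kappa$ negative eigenvalues. Such matrices
form a Grassmann manifold of dimension $\kappa(\nu-\kappa)$. This proves the
second part.

For the first part we choose a basis of row vectors
$\lambda_1,\dots,\lambda_\nu$ inductively. Put
$$
A_i=\{N\in A:\lambda_1N=\dots=\lambda_iN=0\},\qquad A_0=A.
$$
Among the rows independent of $\lambda_1,\dots,\lambda_{i-1}$, let $\lambda_i$
maximize $r_i=\dim\lambda_iA_{i-1}$. Then
$r_{i+1}\le\dim\lambda_{i+1}A_{i-1}\le r_i$. By (\ref{rows}),
\begin{equation}\label{major}
r_1+\dots+r_i=\dim A-\dim A_i\le(\nu-1)+\dots+(\nu-i).
\end{equation}

Let $h$ be as in the Lemma, and suppose that
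$\lambda_1h=\dots=\lambda_{i-1}h=0$. Then $h'(e)\in A_{i-1}$, so the
differential of $\lambda_ih$ lies everywhere in $\lambda_iA_{i-1}$. Hence
$\lambda_ih$ is a form of degree $j$ in $r_i$ fixed linear functions. Filtering
by the first non-zero component, we see that the dimension in question is at
most
$$
\sum_{i=1}^\nu\Theta(r_i),\qquad \Theta(r)=\frac{r(r+1)\cdots(r+j-1)}{j!}.
$$
The function $\Theta$ is increasing and convex for $r\ge0$. Therefore
$$
\sum_i\bigl(\Theta(r_i)-\Theta(\nu-i)\bigr)\le
\sum_i\Theta'(r_i)\bigl(r_i-(\nu-i)\bigr)\le0 .
$$
The last inequality follows from (\ref{major}) by summation by parts, since
the numbers $\Theta'(r_i)$ are non-negative and non-increasing. Finally
$\sum_i\Theta(\nu-i)=\binom{\nu+j-1}{j+1}$. This proves the Lemma and
completes the proof of Proposition \ref{main}.

\section{Sharpness. Building the Factorizations}

\begin{proposition}\label{sharp}
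The following well-determined factorizations exist, with (H1), (H2) and (H3)
all satisfied.
\begin{enumerate}
\item Whenever $1\le\nu\le n\le\binom{\nu+k}{k+1}$, a factorization from order
$n$ to order $\nu$ whose boundary conditions are polynomial of degree at most
$k$, determine $q$, and have $n_k=n$ everywhere.
\item Whenever $0\le\kappa\le\nu$, a factorization of order $\nu$ with
Lagrangian boundary manifolds, with $\kappa(z)=\kappa$ and
$n_1=\nu+\kappa(\nu-\kappa)$ everywhere.
\end{enumerate}
\end{proposition}

Proof. Let $M$ be a finite-dimensional linear space of polynomial mappings
$\R^\nu\to\R^\nu$ that contains the constants. Suppose that every $u\in M$ has
exactly one fixed point $v=v(u)$, and that $I-u'(v)$ is non-singular there.
Give $M$ any Euclidean norm and consider the free particle
$$
\int_0^T\frac12|u|^2dt\to extr,\qquad \dot q=u,\qquad q,u\in M .
$$
It satisfies (H1) and (H2). Define $\phi$ by evaluating the state at the fixed
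point of the control:
\begin{equation}\label{fix}
v=u(v),\qquad y=q(v).
\end{equation}
This mapping is smooth by the implicit function theorem. Adding constant
mappings to $q$ and $u$ shows that it is a surjective submersion, and that
$u\mapsto v$ has rank $\nu$.

On an extremal $u$ is constant. Hence $\dot v=0$ and $\dot y=u(v)=v$. So $\phi$
is a factorization onto the system $\dot y=v$ with the cost $\frac12v^TEv$, for
any non-singular symmetric matrix $E$. The boundary manifold $B_q$ is the graph
$y=q(v)$. Thus $\phi$ is well-determined, and (H3) holds by Proposition
\ref{solv}. It remains to choose $M$, which is done in the next two examples.

{\bf Example 1.} Let ${\cal T}$ be the space of mappings whose $i$-th component
is a polynomial of degree at most $k$ in $v^1,\dots,v^{i-1}$. Then
$$
\dim{\cal T}=\sum_{i=1}^\nu\binom{i-1+k}{k}=\binom{\nu+k}{k+1}.
$$
For $u\in{\cal T}$ the equations $v=u(v)$ are solved uniquely one after
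another, and $\det(I-u'(v))=1$. Take for $M$ any $n$-dimensional subspace of
${\cal T}$ that contains the constants. A polynomial of degree at most $k$ is
determined by its $k$-jet at any point, so $n_k=n$. This proves the first part.
The case $\nu=2$, $k=1$, $n=3$ is the example of the Introduction.

{\bf Example 2.} Let $M$ consist of the mappings $q(v)=w+Sv$, where
$w\in\R^\nu$,
$$
S=\begin{pmatrix}0&K\\-K^T&0\end{pmatrix},
$$
and $K$ is any $\kappa\times(\nu-\kappa)$ matrix. Since $S$ is skew-symmetric,
$I-S$ is non-singular. Take $E={\rm diag}(-I_\kappa,I_{\nu-\kappa})$. Then
$x=Ev$, and $B_q$ is the plane $y=w+SEx$. It is Lagrangian because $SE$ is
symmetric, and $n_1=\dim M=\nu+\kappa(\nu-\kappa)$.

In the coordinates $(\xi,\eta)=(x,y)$ we have $a-c(T)=T(I-\dot S)E$. This
matrix is non-singular for every $\dot S$, so it has as many negative
eigenvalues as $E$. This proves the second part.

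The product of either system with a controllable linear system with a positive
definite quadratic cost still satisfies (H2). Ignoring the new variables gives
a factorization with the same boundary ranks. So the bounds are also attained
by systems with $m<n$.

{\bf Example 3.} Some condition like (H1)--(H3) is needed. Consider
$$
\int_0^T\frac12(u_1^2+u_2^2)\,dt\to extr,\qquad \dot w=u_1,\qquad
\dot s=\tanh u_2 .
$$
The equations ${\cal H}_u=0$ read $p_w=u_1$, $p_s=u_2\cosh^2u_2$. So $Z=T^*M$,
and the controls are constant on extremals. The mapping
$$
v=\frac{u_1}{1-\tanh u_2},\qquad y=w+sv
$$
is a well-determined factorization onto the free particle on the line. Here
$\nu=1$ but $n_1=2$. The factor problem degenerates when $s(T)-s(0)=T$, that
is, for ends which the original system cannot join.

\section{Systems without Aggregations}

The factorizations (\ref{fix}) are not aggregations when $n>\nu$, but the free
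particle has many other factorizations that are. We now construct systems that
have none. Their costs grow linearly in $u$, so $Z$ is a proper open subset of
$T^*M$.

\begin{proposition}\label{hopf}
For every $n\ge3$ there is a variational system on $M=\R^n$, with an analytic
cost such that $L_{uu}$ is positive definite, that has the following
properties.
\begin{enumerate}
\item For every even $\nu$ with $2\le\nu<n$ it has a well-determined
factorization onto the oscillator $\dot y=v$, $Q=\frac12(|v|^2-|y|^2)$ of
order $\nu$. The factor problem has exactly one solution for all $q_0,q_1$ and
$0<T<\pi$.
\item It has no aggregation of order less than $n$, even on an open subset of
$Z$.
\end{enumerate}
The least order of its well-determined factorizations is exactly two.
\end{proposition}

Proof. Write $n=2l-1$ or $n=2l$, where $l\ge2$. On $\C^l$ take the coordinates
$\tau=t+is$ and $w\in\C^{l-1}$. The mapping
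$$
(\tau,w)\mapsto[\cos\tau:\sin\tau:w]\in\C P^l
$$
is locally biholomorphic. Let $g_0$ be the pull-back of the Fubini--Study
metric of holomorphic curvature $1$. Let $J$ be the complex structure and
$\omega_0=g_0(J\cdot,\cdot)$. The K\"ahler potential is a multiple of
$\log(\cosh2s+|w|^2)$, which does not involve $t$. So $g_0$ is invariant under
shifts of $t$, and there is an invariant analytic form $\theta$ with
$d\theta=2\omega_0$. Put
$$
\begin{array}{lll}
\hat M=\C^l, & g=g_0 & \mbox{if } n=2l-1,\\[2pt]
\hat M=\C^l\times\R, & g=g_0+\vartheta^2,\quad\vartheta=dh+\theta &
\mbox{if } n=2l,
\end{array}
$$
where $h$ is the last coordinate. In both cases $\hat M=\R\times\R^n$ with
coordinates $(t,q)$. We define
$$
L(q,u)=|\partial_t+u|_g .
$$
This is a Euclidean norm restricted to a hyperplane that misses the origin, so
$L_{uu}$ is positive definite. The extremals are the geodesic arcs of $g$
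transversal to the levels of $t$, parametrized by $t$.

We need some standard facts about these metrics \cite{bl}. For even $n$ the
metric $g$ is that of a Sasakian space form with $\varphi$-sectional curvature
$-2$. Call $\ker\vartheta$ horizontal, lift $J$ to it, and put $J\partial_h=0$.
Then $\nabla_U\partial_h=JU$. The projection $\sigma$ of a geodesic to $\C^l$
satisfies $\nabla_{\dot\sigma}\dot\sigma={\rm const}\cdot J\dot\sigma$. Modulo
multiples of the vectors $d$ and $U$, the curvature is
\begin{equation}\label{curv}
R(d,U)U\equiv c\,\Bigl[3\langle Jd,U\rangle JU+
\bigl(|U|^2\vartheta(d)-\langle d,U\rangle\vartheta(U)\bigr)\partial_h\Bigr]
\end{equation}
with $c=3/4$. For odd $n$ the same formula holds with $\vartheta=0$ and
$c=-1/4$.

{\it The factorization.} Projective lines in $\C P^l$ are totally geodesic and
$J$-invariant. So in both cases the projection of a geodesic stays in the line
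to which it is initially tangent. On an extremal $\dot\tau=1+i\dot s\ne0$.
Therefore this line has the equation
$$
w=\beta_1\cos\tau+\beta_2\sin\tau,\qquad \beta_1,\beta_2\in\C^{l-1}.
$$
We assign to the extremal the motion $y=\beta_1\cos t+\beta_2\sin t$ of the
oscillator. With $w'=\dot w/(1+i\dot s)$ the addition formulas give
$$
y=w\cosh s-iw'\sinh s,\qquad v=iw\sinh s+w'\cosh s .
$$
These are functions of $(q,u)$ alone. For fixed $s$ and $\dot s$ they define a
linear isomorphism $(w,\dot w)\mapsto(y,v)$. So we have a factorization of
order $2l-2$. It is well-determined, with the boundary conditions
$$
y\cosh s+iv\sinh s=w .
$$
For each component of $(\beta_1,\beta_2)$ the factor problem is a linear system
with determinant $\sin(T+i(s_1-s_0))$. This is non-zero for $0<T<\pi$. Keeping
only $\nu/2$ complex components of $y$ and $v$ proves the first part.

{\it Absence of aggregations.} Suppose that there is a local aggregation of
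order $\nu<n$, with $\chi\circ\pi=\rho\circ\phi$. Put $r=n-\nu$ and
$D=\ker d(t,\chi)$. This distribution on an open subset of $\hat M$ has rank
$r\ge1$ and corank at least two.

The extremals that start in one fiber of $\phi$ form a family with $2r$
parameters, and they all have the same $\chi(q(t))$. Take one of them as a
geodesic with an affine parameter and velocity $U$. The normal parts of the
variations within the family form a $2r$-dimensional space of Jacobi fields
$Y$. These fields are sections of the bundle $\bar D=(D+\R U)\cap U^\perp$,
which has rank $r$.

The fields that vanish at a given point form a space of dimension at least
$r$. Their covariant derivatives at that point lie in $\bar D$ and determine
them. So the dimension is exactly $r$, and these derivatives fill $\bar D$. The
values of all the fields then fill $\bar D$ as well. For a field $V$ along the
geodesic orthogonal to $\bar D$, differentiate $\langle V,Y\rangle=0$ twice:
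$$
\langle V'',Y\rangle+2\langle V',Y'\rangle-\langle V,R(Y,U)U\rangle=0 .
$$
The fields $Y$ that vanish at a point show that $V'\perp\bar D$ there. Thus
$\bar D$ is parallel, and the first two terms vanish identically. We conclude
that for all $U$ in an open subset of $T\hat M$ and all sections $d$ of $D$,
\begin{equation}\label{par}
\nabla_Ud\in D+\R U,\qquad R(d,U)U\in D+\R U .
\end{equation}

Fix a point under this open subset and a non-zero $d\in D$. Let $e$ be the unit
vector along the gradient of $t$. It is horizontal and orthogonal to $D$.
Choose a unit vector $e_1$ orthogonal to $D$ and $e$. By (\ref{par}),
$$
\langle R(d,U)U,e\rangle\langle U,e_1\rangle=
\langle R(d,U)U,e_1\rangle\langle U,e\rangle .
$$
This identity is polynomial in $U$, so it holds for all $U$. By (\ref{curv})
its left hand side is
$-3c\langle Jd,U\rangle\langle Je,U\rangle\langle e_1,U\rangle$. It must vanish
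on $e^\perp$, where the last two factors are not identically zero. Hence
$Jd=\lambda e$ for some $\lambda$, that is,
$d=-\lambda Je+\vartheta(d)\partial_h$. Cancel the factor $\langle U,e\rangle$
and then take $U\perp e$:
\begin{equation}\label{last}
-3\lambda\langle Je,U\rangle\langle e_1,U\rangle=
\bigl(|U|^2\vartheta(d)-\langle d,U\rangle\vartheta(U)\bigr)\vartheta(e_1).
\end{equation}
For odd $n$ the right hand side is zero. Then $\lambda=0$ and $d=0$, a
contradiction.

Let $n$ be even. Since $l\ge2$, there is a horizontal $U\ne0$ orthogonal to $e$
and $Je$. It gives $\vartheta(d)\vartheta(e_1)=0$. Suppose that $\lambda\ne0$.
Then (\ref{last}), applied to all horizontal $U\perp e$, shows that
$e_1=\pm\partial_h$, so $\vartheta(d)=0$. Now $U=Je+\partial_h$ gives
$-3\lambda=\lambda$, which is false. Hence $\lambda=0$, and $D=\R\partial_h$ on
an open set. But for $U$ tangent to an extremal, $\nabla_U\partial_h=JU$ is
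non-zero and orthogonal to both $\partial_h$ and $U$. This contradicts
(\ref{par}) and proves the second part.

Finally, by Corollary \ref{one} a well-determined factorization of order one
would be an aggregation. This proves the Proposition.

\section{Conclusion}

We measured how far the factorizations of \cite{bor} can go beyond aggregation
when the reduced problem has to be well-determined. The measurement applies
under any one of (H1), (H2), (H3). A factor of order one gives nothing new.
Neither does a factor problem that is a minimization with free ends and
terminal costs. In general, a factor of order $\nu$ retains at most
$\binom{\nu+k}{k+1}$ coordinates of an end point in the $k$-jet of its boundary
condition, and triangular polynomial mappings attain this number.

From order two on, morphisms that mix states and controls reduce convex
variational systems that cannot be aggregated at all. This happens in every
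order $n\ge3$.

Two questions remain open. We do not know the sharp bound on $n_k$ for
Lagrangian boundary manifolds when $k\ge2$. We also do not know whether the
cost in Proposition \ref{hopf} can be chosen with superlinear growth.

\end{document}
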